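# A CONVERSE TO PINSKER'S THEOREM FOR VARIABLE BANDWIDTH KERNEL ESTIMATES AND ORTHOGONAL SHRINKAGE ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

A periodic function is observed in Gaussian white noise. It is estimated with integrated squared error over a Sobolev ball $\|f^{(s)}\|_p\le L$, where $1\le p\le\infty$ and $s>(1/p-1/2)_+$. We show that for every $p\ne2$ the following estimates exceed the minimax risk by a factor that stays away from 1: linear estimates; estimates with symmetric kernels and any bandwidth selector that uses only the kernel estimates at the same point; level-by-level rules in a given compactly supported wavelet basis; and coordinatewise rules in an arbitrary orthonormal basis. The same holds for Hölder balls and for Besov balls with $1\le p<2$ and $p\le q<\infty$. The factor is not computed.

*AMS subject classifications.* 62G07, 62C20.

*Key words and phrases.* Bandwidth choice, wavelet shrinkage, spatial adaptation, asymptotic minimaxity, least favorable prior.

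## 1. Introduction.

Two approaches dominate the estimation of curves with spatially inhomogeneous smoothness. One selects a bandwidth separately at each point. The other expands the data in an orthonormal basis and shrinks the coefficients. Both achieve optimal rates, so rates cannot decide between them. Nor can rates show whether either approach makes full use of the data. For this, the maximal risk has to be compared with the minimax risk itself.

Pinsker (1980) made this comparison for $L_2$-Sobolev balls and quadratic loss. His estimate is asymptotically minimax, and it is at once linear, a kernel estimate and a coordinatewise rule in the trigonometric basis. Kernel estimates are also asymptotically minimax for Hölder balls and supremum loss [Korostelev (1993)]. If the derivative is bounded only in $L_p$ with $p<2$, linear estimates fail to achieve the optimal rate for quadratic loss [Nemirovski (1985)].

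Lepski, Mammen and Spokoiny (1997) proved that a pointwise bandwidth selector restores the optimal rate. Their selector compares kernel estimates with different bandwidths at one point. They left open the choice of constants, of other selection rules and of other smoothers. For related constructions see Goldenshluger and Nemirovski (1997), Lepski (2015) and Chatterjee, Goswami and Mukherjee (2024). For integrated loss these papers concern rates. For estimation at a single point, selectors of this kind can achieve sharp adaptive constants [Lepski and Spokoiny (1997)].

More is known for wavelets. Donoho and Johnstone (1998) showed that coordinatewise rules are asymptotically minimax over Besov bodies, and Zhang (2005) achieved the exact minimax risk adaptively by an empirical Bayes rule at each level. For $\ell_p$-balls, Donoho and Johnstone (1994) determined when linear rules are asymptotically minimax. In these results the class is defined by the coefficients that are shrunk. A ball defined by a derivative, or by total variation, only lies between two such bodies. The results therefore do not say whether any basis is exactly right for it.

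In this paper we show that, for periodic Sobolev balls and quadratic loss, Pinsker's case is the only one in which either approach is asymptotically minimax (see Theorem 3.1 and Corollary 3.3). For $p\neq2$, no pointwise selector with symmetric kernels and no choice of basis closes the gap. An oracle that knows $f$ and tunes the procedure does not close it either. The result includes the total variation ball and the Lipschitz ball, and it extends to Hölder balls and a range of Besov balls (see Theorem 3.2).

The proof does not evaluate the minimax risk. We show that if a Bayes estimate for a stationary prior has approximately one of these forms, then the posterior is locally Gaussian (see Proposition 3.4). We then show that this cannot happen for a least favorable prior when $p\ne2$ (see Proposition 3.5). The first step starts from the fact that a posterior mean is a gradient, which is central in Brown (1971). It also uses the observation that projections which split a cubic form commute [Harrison (1975)].

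Section 2 defines the estimates, and the results are stated in Section 3. Section 4 lists some procedures to which they apply. Proofs are given in Section 5.

## 2. Local bandwidth selectors and shrinkage rules.

We observe

$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad t\in\mathbb R/\mathbb Z, \tag{2.1}$$

where $W$ is a Brownian motion, $\sigma$ is known and $\sigma\to0$. For a square integrable kernel $K$ put $\hat f_K(t)=\int K(t-u)\,dY(u)$. We consider five types of jointly measurable estimates $\tilde f$.

**(L)** *Linear estimates.* The estimate is an affine function of the data.

**(S)** *Pointwise rules with symmetric kernels.* For each $t$, the value $\tilde f(t)$ is a function of the values $\hat f_K(t)$, where $K$ runs over all even kernels.

**(G)** *Pointwise rules on a geometric grid.* Fix $a>1$, $H>0$ and an integer $b$. Let $h^*\le H\sigma^{2/(2s+1)}$, where $s$ is the smoothness index of the class. For every $j\ge0$ choose $b$ arbitrary kernels supported in $[-a^{-j}h^*,a^{-j}h^*]$. For each $t$, the value $\tilde f(t)$ is a function of the values $\hat f_K(t)$ for these kernels.

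**(W)** *Level-by-level wavelet rules.* Fix a compactly supported orthonormal wavelet $\psi$ and use the periodized basis. At each level, the coefficients of $\tilde f$ are functions of the vector of all empirical coefficients at that level.

**(B)** *Block rules in an arbitrary basis.* Fix an integer $b$. Divide an orthonormal basis of $L_2$ into blocks of at most $b$ elements. In each block, the coefficients of $\tilde f$ are functions of the empirical coefficients in that block. Coordinatewise rules correspond to $b=1$.

The functions in these definitions are arbitrary. They may change with the point, level or block. The functions, the kernels and the basis in (B) may depend on $\sigma$ and on the class. Only $a,b,H$ and $\psi$, which we call the parameters of the type, are fixed.

A *family of one type* is a finite set of estimates of the same type. In (G) its members use the same kernels, in (W) the same wavelet, and in (B) the same blocks.

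## 3. Loss of efficiency and least favorable priors.

Throughout, $1\le p\le\infty$, $s>(1/p-1/2)_+$ and $L>0$. For a seminorm $|\cdot|$ put

$$\mathscr F=\{f:|f|\le L\},\qquad R^*_\sigma=\inf_{\tilde f}\sup_{f\in\mathscr F}E_f\|\tilde f-f\|_2^2 .$$

The infimum runs over all estimates. The Sobolev ball is given by $|f|=\|D^sf\|_p$, where $D^s$ has the Fourier multiplier $(i\omega)^s$. For $p=1$ we allow $D^sf$ to be a measure. Thus $s=p=1$ gives the total variation ball.

Besov balls are given by

$$|f|=\left[\int_0^1\{h^{-s}\omega(f,h)\}^q\,\frac{dh}h\right]^{1/q}, \tag{3.1}$$

with a supremum if $q=\infty$. Here $\ell>s$ is an integer, and $\omega(f,h)$ is the $L_p$-norm either of the difference $\Delta_h^\ell f$ or of the local oscillation

$$t\mapsto\inf_{\deg P<\ell}\left[\frac1{2h}\int_{|u-t|\le h}|f(u)-P(u)|^p\,du\right]^{1/p}.$$

For noninteger $s$, the Hölder ball is obtained by taking for $|f|$ the Hölder constant of order $s-[s]$ of $f^{([s])}$. We assign $p=\infty$ to it.

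Up to constant functions, each of these classes lies between balls of $B^s_{\infty,1}$ and $B^s_{p,\infty}$ [see Triebel (1992)]. Hence

$$R_\sigma^*\asymp\sigma^{4s/(2s+1)}; \tag{3.2}$$

see Donoho and Johnstone (1998) and Zhang [(2005), (3.10)]. The following theorem is our main result.

**THEOREM 3.1.** *Let $\mathscr F$ be a Sobolev ball with $p\ne2$. Fix one of the types* (L), (S), (G), (W), (B) *and its parameters. Then there exists $c>0$ such that, for $\sigma$ small enough, every estimate of this type satisfies*

$$\sup_{f\in\mathscr F}E_f\|\tilde f-f\|_2^2\ge(1+c)R_\sigma^* .$$

*More generally, for every family $\{\tilde f_\nu\}$ of this type with at most $\exp(c\sigma^{-2/(2s+1)})$ members,*

$$\sup_{f\in\mathscr F}\,\min_\nu E_f\|\tilde f_\nu-f\|_2^2\ge(1+c)R_\sigma^* . \tag{3.3}$$

In (3.3) the member of the family is chosen with knowledge of $f$. The constant $c$ is the same for all selection rules and, in (B), for all bases. It comes from a compactness argument, and we do not know its size.

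**THEOREM 3.2.** *The conclusion of Theorem* 3.1 *holds for Hölder balls. It holds for the Besov balls* (3.1) *if $1<p<2$ and $p\le q<\infty$, or if $p\in\{1,\infty\}$ and $1\le q\le\infty$.*

For $p=2$, Pinsker's estimate is of the types (L), (S) and (B) with $b=1$. This gives the following characterization.

**COROLLARY 3.3.** *For a periodic Sobolev ball and quadratic loss, the following statements are equivalent.*

(i) *$p=2$.*

(ii) *A linear estimate is asymptotically minimax.*

(iii) *A pointwise rule with symmetric kernels is asymptotically minimax.*

(iv) *A coordinatewise rule in some orthonormal basis, which may depend on $\sigma$, is asymptotically minimax.*

The theorems follow from two propositions. To state them we rescale the model. Let $N$ be the power of 2 with $N\le\sigma^{-2/(2s+1)}<2N$, and put

$$X(x)=\sigma^{-1}N^{-1/2}f(x/N),\qquad x\in\mathbb T_N=\mathbb R/N\mathbb Z .$$

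The data become $Z=X+\xi$, with standard white noise $\xi$ on $\mathbb T_N$. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb T_N)$ or $L_2(\mathbb R)$. The constraint on $f$ reads

$$|X|_N:=|N^{-s}X(N\cdot)|\le L_N,\qquad L\le L_N<2^{s+1/2}L .$$

For Sobolev balls, $|X|_N=N^{-1/p}\|D^sX\|_p$.

Let $\Theta_N$ be the set of these $X$ with $\int X=0$, and let $R_N$ be its minimax risk. Then

$$R_N\le\sigma^{-2}R^*_\sigma\le R_N+1,\qquad R_N\asymp N. \tag{3.4}$$

For a prior on $X$, denote the posterior mean by $m=m(Z)$ and the posterior covariance operator by $\Gamma=\Gamma(Z)$. The Bayes risk is $E\operatorname{tr}\Gamma$. We call a sequence of priors, with $N\to\infty$, *regular* if each prior is shift invariant, is supported by a bounded set of trigonometric polynomials of bounded degree, and

$$E\operatorname{tr}\Gamma+E\operatorname{tr}\Gamma^2=O(N). \tag{3.5}$$

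The bounds on the support and on the degree may depend on $N$.

A *test function* is an element of $C_c^\infty(\mathbb R)$. For large $N$ it is regarded as a function on $\mathbb T_N=[-N/2,N/2)$. Put

$$\Psi(v)=\log E\big[e^{\langle X-m,v\rangle}\mid Z\big].$$

We say that the posteriors are *locally Gaussian* if, for every test function $\phi$,

$$\Psi(\phi)-\tfrac12\langle\Gamma\phi,\phi\rangle\to0\quad\text{in probability}. \tag{3.6}$$

**PROPOSITION 3.4.** *Consider a regular sequence of priors. For each $N$ let $\{\delta_\nu\}$ be a rescaled family of one type, with type and parameters fixed. Suppose that, for some measurable choice $\nu=\nu(X)$,*

$$E\|\delta_{\nu(X)}(Z)-m(Z)\|^2=o(N). \tag{3.7}$$

*Then the posteriors are locally Gaussian.*

**PROPOSITION 3.5.** *Let $\mathscr F$ be as in Theorem* 3.1 *or* 3.2. *A regular sequence of priors on $\Theta_N$ with Bayes risks $R_N-o(N)$ cannot have locally Gaussian posteriors.*

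Proposition 3.4 does not involve the function class. It can be applied to other stationary signals.

## 4. Some examples.

The periodic version of the estimate in Theorem 3.1 of Lepski, Mammen and Spokoiny (1997) is of type (G), for every kernel and all threshold constants. If the kernel is even, the estimate is of type (S) for every grid and every maximal bandwidth. So are their modified selector and their kernel analogue of thresholding. Type (S) also contains local polynomial estimates with symmetric weights, when degree and bandwidth are selected by comparing the fitted values at $t$. Type (G) permits a choice between left, right and centered windows.

For known $\sigma$, type (W) contains SureShrink [Donoho and Johnstone (1995)], block thresholding with growing blocks [Cai (1999)] and the empirical Bayes estimates of Johnstone and Silverman (2005) and Zhang (2005). In particular, the exact minimaxity of Zhang's estimate over Besov bodies does not carry over to the total variation ball, for any compactly supported wavelet.

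Our results do not cover selectors that pool information from neighboring points, data-dependent bases, total variation penalties or averages over shifts [Coifman and Donoho (1995)]. They also leave open losses other than quadratic loss.

## 5. Proofs.

Constants $C$ and $c$ do not depend on $N$. We pass to subsequences when convenient. The shift by $\tau$ is denoted by $T_\tau$, and $\phi_x=T_x\phi$.

We begin with some facts about regular priors. Replacing $Z$ by $Z+v$ tilts the posterior by $e^{\langle X,v\rangle}$. Therefore

$$\nabla\Psi(v)=m(Z+v)-m(Z),\qquad\nabla^2\Psi(v)=\Gamma(Z+v). \tag{5.1}$$

Furthermore,

$$E\langle\Gamma u,u\rangle\le\|u\|^2,\qquad E\|\Gamma\phi\|^2\le C\|\phi\|_1^2. \tag{5.2}$$

The first bound holds because $\langle Z,u\rangle$ estimates $\langle X,u\rangle$ with risk $\|u\|^2$. The second follows from stationarity, (3.5) and Young's inequality

$$\int\langle g,\phi_x\rangle^2dx\le\|\phi\|_1^2\|g\|^2. \tag{5.3}$$

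Suppose that $\Psi(\phi)$ is bounded in probability for each test function. On any finite-dimensional space of test functions, $e^\Psi$ extends to an entire function, whose modulus is bounded by its value at the real part. By convexity and Montel's theorem these random entire functions are tight. Along subsequences, $e^\Psi$ thus converges in law together with all its derivatives, locally uniformly. On real arguments the same holds for $\Psi$, because $\Psi\ge0$. We refer to this as the *tightness principle*.

**PROOF OF PROPOSITION 3.4.** Fix a test function $\phi$ with $\|\phi\|=1$ and a number $0<\varepsilon\le1/2$. Write

$$Z=Z_0+\varepsilon\xi_1,\qquad Z_0=X+\sqrt{1-\varepsilon^2}\,\xi_0,$$

with independent white noises $\xi_0,\xi_1$. Let $E'$ denote integration over $\xi_1$ only. Define the random trilinear form

$$\kappa(v_0,v_1,v_2)=E'\Big[\langle m(Z),v_0\rangle\big\{\langle\xi_1,v_1\rangle\langle\xi_1,v_2\rangle-\langle v_1,v_2\rangle\big\}\Big].$$

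Define $\kappa'$ in the same way with $\delta_{\nu(X)}$ in place of $m$. These forms are second-order Hermite coefficients. We identify them with kernels in $L_2(\mathbb T_N^3)$. Bessel's inequality, (3.5) and (3.7) give

$$E\|\kappa\|^2\le2E\|m-X\|^2\le CN,\qquad E\|\kappa-\kappa'\|^2=o(N). \tag{5.4}$$

By Gaussian integration by parts, $\kappa$ is $\varepsilon^2E'$ applied to the third posterior cumulant. Hence *$\kappa$ is symmetric in all three arguments*. Its law is invariant under simultaneous shifts of the arguments. The form $\kappa'$ inherits the structure of the estimate: if a component of the estimate depends only on the projection of $Z$ onto a subspace $\mathscr V$, then the corresponding slice of $\kappa'$ lies in $\mathscr V\otimes\mathscr V$.

We will show that these properties force

$$E\,\kappa(\phi,\phi,\phi)^2\to0. \tag{5.5}$$

Let us first deduce the proposition from (5.5). Put $F(Z)=\langle m(Z),\phi\rangle$ and $\bar F(Z_0)=E'F(Z)$. The Gaussian Poincaré inequality and (5.2) give

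$$E|F(Z)-\bar F(Z_0)|^2\le\varepsilon^2E\|\Gamma\phi\|^2\le C\varepsilon^2 .$$

The second derivative of $\bar F$ in direction $\phi$ is $\varepsilon^{-2}\kappa(\phi,\phi,\phi)$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, a random variable with $L_2$-norm $r$ has $L_1$-norm at most $e^{t^2}r$ after $Z_0$ is shifted by $t\phi$.

For $A>0$, let $d_N$ be the distance in $L_1[-A,A]$ of the function $t\mapsto F(Z+t\phi)$ from the affine functions. We obtain

$$Ed_N\le C_A\big\{\varepsilon+\varepsilon^{-2}[E\kappa(\phi,\phi,\phi)^2]^{1/2}\big\},$$

where $C_A$ does not depend on $\varepsilon$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $Ed_N\to0$.

The same shift bound applies to $F(Z)-\langle X,\phi\rangle$, which has $L_2$-norm at most 1. By (5.1), $\Psi(t\phi)$ is therefore bounded in $L_1$ for each $t$. The tightness principle applies, and every limit of $t\mapsto\Psi(t\phi)$ has an affine derivative. Since $\Psi(0)=0$ and $\nabla\Psi(0)=0$, this proves (3.6).

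It remains to prove (5.5). By stationarity,

$$E\kappa(\phi,\phi,\phi)^2=N^{-1}\int E\kappa(\phi_x,\phi_x,\phi_x)^2dx. \tag{5.6}$$

By (5.3), $\int\theta(\phi_x,\phi_x,\phi_x)^2dx\le C\|\theta\|^2$ for every kernel $\theta$. For type (L) we have $\kappa'=0$, so (5.5) follows from (5.4).

**PROOF OF (5.5) FOR TYPES (S) AND (G).** The estimate at $t$ depends only on the projection of $Z$ onto $T_t\mathscr V_N$. Here $\mathscr V_N$ is the closed span of the rescaled and reflected kernels. Hence $\kappa'(t,u,\cdot)\in T_t\mathscr V_N$ for almost all $(t,u)$.

Let $I$ be a bounded interval containing the support of $\phi$. Put $g_{t,u}=\kappa(t,u,\cdot)$ and

$$e_{t,u}(g)=\operatorname{dist}(g,T_t\mathscr V_N)+\operatorname{dist}(g,T_u\mathscr V_N).$$

From (5.4), stationarity and the symmetry $g_{t,u}=g_{u,t}$ we get

$$E\iint_{I^2}\|g_{t,u}\|^2\le C,\qquad E\iint_{I^2}e_{t,u}(g_{t,u})^2\to0. \tag{5.7}$$

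Let $\mathscr V$ be the set of weak limit points in $L_2(\mathbb R)$ of bounded sequences from $\mathscr V_N$. We claim that, after passing to a subsequence,

$$T_t\mathscr V\cap T_u\mathscr V=\{0\}\quad\text{for almost all }(t,u). \tag{5.8}$$

For type (S), an element of the intersection is even about both $t$ and $u$. If $t\ne u$ it is periodic, and so it vanishes.

For type (G), all elements of $\mathscr V$ are supported in $[-H,H]$. For each $k$, the restrictions of $\mathscr V_N$ to $\{|x|>1/k\}$ form a space of bounded dimension. Choose a diagonal subsequence along which orthonormal bases of these spaces converge weakly. Then the restrictions of $\mathscr V$ to $\{|x|>1/k\}$ lie in a finite-dimensional space. Functions whose supports have different left endpoints are linearly independent. Thus only countably many left endpoints occur in $\mathscr V\setminus\{0\}$, and the intersection in (5.8) is trivial except for countably many values of $t-u$.

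Fix $\eta>0$. For each pair satisfying (5.8) there is a smallest integer $k=k(t,u)$ such that

$$|\langle g,\phi\rangle|\le\eta\|g\|+k\,e_{t,u}(g)\quad\text{for all }N\ge k\text{ and all }g. \tag{5.9}$$

Indeed, otherwise there would be a sequence with $\langle g,\phi\rangle=1$, $\|g\|\le1/\eta$ and $e_{t,u}(g)\to0$. Its weak limit points would contradict (5.8).

Now write

$$\kappa(\phi,\phi,\phi)=\iint\phi(t)\phi(u)\langle g_{t,u},\phi\rangle\,dt\,du .$$

Choose $k_0$ such that $\phi\otimes\phi$ has norm at most $\eta$ on the set $\{k(t,u)>k_0\}$. Use the Cauchy–Schwarz inequality on this set and (5.9) on its complement. By (5.7), $E\kappa(\phi,\phi,\phi)^2\le C\eta^2+o(1)$. The argument applies within every subsequence, so (5.5) follows.

**PROOF OF (5.5) FOR TYPE (W).** For an orthogonal projection $P$ we have

$$\kappa(Pv_0,v_1,v_2)-\kappa(v_0,Pv_1,v_2)=\kappa(Pv_0,P^\perp v_1,v_2)-\kappa(Pv_1,P^\perp v_0,v_2), \tag{5.10}$$

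where $P^\perp=1-P$. Thus, if terms of the form $\kappa(P\cdot,P^\perp\cdot,\cdot)$ are negligible, $P$ can be moved from one argument to any other. If this holds for two projections $P$ and $Q$, then four moves give

$$\begin{aligned}\kappa(v_0,v_1,PQv_2)&\approx\kappa(Pv_0,v_1,Qv_2)\approx\kappa(Pv_0,Qv_1,v_2)\\&\approx\kappa(v_0,Qv_1,Pv_2)\approx\kappa(v_0,v_1,QPv_2).\end{aligned} \tag{5.11}$$

Each error is given exactly by (5.10).

Let $P$ project onto the span of the integer shifts $\psi_j=T_j\psi$. After rescaling, this is the wavelet level $\log_2N$. Put $P^\tau=T_\tau PT_{-\tau}$. Since $\kappa'(\psi_j,P^\perp\cdot,\cdot)=0$,

$$\sum_{j=1}^N\|\kappa(\psi_j,P^\perp\cdot,\cdot)\|^2\le\|\kappa-\kappa'\|^2 .$$

By stationarity, each term has expectation $o(1)$. The same holds with $\psi_{j+\tau}$ and $P^\tau$ in place of $\psi_j$ and $P$.

If $v$ has compact support, then $P^\tau v$ is a finite combination of the $\psi_{j+\tau}$ and does not depend on $N$ for large $N$. Hence (5.11) gives

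$$\kappa\big(\phi,\phi,[P^\tau,P^{\tau'}]v\big)\to0$$

in mean square, where the brackets denote the commutator. Also $E\|\kappa(\phi,\phi,\cdot)\|^2\le C$. It therefore suffices to show that the vectors $[P^\tau,P^{\tau'}]v$ span a dense subspace of $L_2(\mathbb R)$.

Let $g$ be orthogonal to all of them. Then $[P^\tau,P^{\tau'}]g=0$ for all $\tau,\tau'$. Put $A_j=\int_0^1e^{-2\pi ij\tau}P^\tau d\tau$. With $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$, Poisson summation gives

$$\widehat{A_jg}(\omega)=\hat\psi(\omega)\,\overline{\hat\psi(\omega+2\pi j)}\,\hat g(\omega+2\pi j).$$

The equation $[A_0,A_1]g=0$ becomes

$$\big\{|\hat\psi(\omega)|^2-|\hat\psi(\omega+2\pi)|^2\big\}\,\hat\psi(\omega)\,\overline{\hat\psi(\omega+2\pi)}\,\hat g(\omega+2\pi)=0 .$$

The first three factors are real analytic. None vanishes identically, because $|\hat\psi|^2$ is nonzero and integrable, and so is not periodic. Hence $g=0$.

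**PROOF OF (5.5) FOR TYPE (B).** For a projection $P$ put

$$n(P)=\|\kappa(P\cdot,\cdot,\cdot)\|,\qquad r(P)=\|\kappa(P\cdot,P^\perp\cdot,\cdot)\| .$$

Let $\tau_1=0,\tau_2,\dots$ enumerate the rational numbers. We need a deterministic lemma.

**LEMMA 5.1.** *For given $b$, $\phi$ and $\eta>0$ there exists an integer $k$ with the following property. Let $N\ge k$, let $\kappa\in L_2(\mathbb T_N^3)$ be symmetric, and let $P$ have rank at most $b$. Then, for all unit vectors $y$ in the range of $P$ and all $x$,*

$$|\kappa(y,y,P\phi_x)|\le\eta\,n(P)+k\sum_{j\le k}r(P^{\tau_j}). \tag{5.12}$$

**PROOF.** Suppose that there is a counterexample for each $k$. After shifting and scaling, we may assume that $x=0$ and that the left-hand side equals 1. Along this sequence $N\to\infty$, $n(P)\le1/\eta$, and $r(P^\tau)\to0$ for each rational $\tau$.

Take the Hilbert space ultraproduct of the spaces $L_2(\mathbb T_N)$ along a nonprincipal ultrafilter. It carries the unitary group $T_\tau$, $\tau\in\mathbb Q$, the vector $\phi$, and a projection $P$ with range $\mathscr E$ of dimension at most $b$. The forms $\kappa(P\cdot,\cdot,\cdot)$ define a bounded trilinear form $\bar\kappa$. Let $\mathscr E_0$ be the span of the vectors $\bar\kappa(v_0,v_1,\cdot)$.

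Since $r(P)\to0$, we have $\mathscr E_0\subset\mathscr E$. By (5.10), each $P^\tau$ leaves $\mathscr E_0$ invariant. By (5.11), these projections commute on $\mathscr E_0$. By our normalization, $\mathscr E_0$ is not orthogonal to $\phi$. Hence there is a common unit eigenvector $e\in\mathscr E_0$ with $\alpha=\langle e,\phi\rangle>0$. Because $P^{-\tau}e$ equals $e$ or 0,

$$T_\tau e\in\mathscr E\quad\text{or}\quad T_\tau e\perp\mathscr E\qquad\text{for each rational }\tau. \tag{5.13}$$

The first alternative holds for infinitely many $\tau$. Otherwise we could choose a sequence of rationals $\tau\to0$ whose pairwise differences all satisfy the second alternative. The vectors $T_\tau e$ would be orthonormal, although $\langle T_\tau e,\phi\rangle=\langle e,T_{-\tau}\phi\rangle\to\alpha$. This contradicts Bessel's inequality.

The unit sphere of $\mathscr E$ is compact. Hence $\|T_\tau e-e\|<1$ for some rational $\tau\neq0$. By (5.13) and induction, $T_{j\tau}e\in\mathscr E$ for all $j\ge0$. It follows that $\|PT_{j\tau}\phi\|\ge\alpha$ for all $j$. But the vectors $T_{j\tau}\phi$ contain an infinite orthonormal sequence, and $P$ has finite rank. This is a contradiction. □

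Let $P_i$ be the projections onto the blocks. Let $\mathscr D=\sum_iP_i\otimes P_i\otimes P_i$, which is an orthogonal projection. Then $\mathscr D\kappa'=\kappa'$. Consequently both $\|\kappa-\mathscr D\kappa\|^2$ and $\sum_ir(P_i)^2$ are at most $\|\kappa-\kappa'\|^2$. By stationarity, $E\sum_ir(P_i^\tau)^2=o(N)$ for every $\tau$. Also $\sum_in(P_i)^2=\|\kappa\|^2$.

Let $e_i$ be the right-hand side of (5.12) for $P=P_i$. We have shown that $E\sum_ie_i^2\le C\eta^2N+o(N)$. Since $\sum_i\|P_i\phi_x\|^2=1$, the lemma and Jensen's inequality give

$$\mathscr D\kappa(\phi_x,\phi_x,\phi_x)^2\le\sum_i\|P_i\phi_x\|^2e_i^2 .$$

By (5.3), $\int\|P_i\phi_x\|^2dx\le b\|\phi\|_1^2$. Thus (5.6) is at most $C\eta^2+o(1)$. This proves (5.5) and completes the proof of Proposition 3.4. □

For Proposition 3.5 we use the following standard bound.

**LEMMA 5.2.** *Fix $\lambda\ge1$. Suppose that $\int X'=0$, $E\|X'\|^4\le N^C$ and $P(|X'|_N>\lambda L_N)\le\exp(-N^c)$ for large $N$. Then the Bayes risk for $X'$ is at most $\lambda^2R_N+o(1)$.*

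**PROOF.** The minimax risk over $\lambda\Theta_N$ equals $\lambda^2$ times the minimax risk over $\Theta_N$ at noise level $1/\lambda$. It is therefore at most $\lambda^2R_N$. Take a nearly minimax estimate with values in the closure of $\lambda\Theta_N$. This set has diameter polynomial in $N$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$. □

**PROOF OF PROPOSITION 3.5.** Suppose that (3.6) holds. By (5.2) the tightness principle applies, and all limits of $\Psi$ are quadratic forms. For test functions $u,w$ and fixed $t,A$, it follows from (5.1) that, in probability,

$$\langle m(Z+tu)-m(Z),u\rangle-t\langle\Gamma u,u\rangle\to0, \tag{5.14}$$

$$\sup_{|t|\le A}\big|\langle\{\Gamma(Z+tw)-\Gamma(Z)\}u,u\rangle\big|\to0, \tag{5.15}$$

$$E\big[e^{it\langle X-m,u\rangle}\mid Z\big]-e^{-t^2\langle\Gamma u,u\rangle/2}\to0. \tag{5.16}$$

We distinguish the cases $p<2$, $p=\infty$ and $2<p<\infty$.

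*The case $p<2$.* We add rare bumps of height $A$ to the signal. Each raises the Bayes risk by an amount of order $A^2$ and uses an amount of order $A^p$ of the constraint.

Take sufficiently many orthonormal test functions with integral zero and support in $(0,1)$. By (3.5) and stationarity, one of them satisfies $E\langle\Gamma\phi,\phi\rangle\le1/4$ along a subsequence. Fix $A\ge1$ and put $\rho=e^{-A^2}$. Define

$$X'=X+B,\qquad B=A\sum_{j=1}^N\theta_j\chi_j\phi_j .$$

Here the $\theta_j$ are uniform signs and the $\chi_j$ are Bernoulli variables with mean $\rho$. They are independent of each other and of $(X,\xi)$. The new data are $Z'=Z+B$.

Given $Z'$ and all the $\theta_j,\chi_j$, the mean of $X'$ is $U=B+m(Z'-B)$. By orthogonality and Bessel's inequality, the Bayes risk $R'$ for $X'$ satisfies

$$R'\ge E\operatorname{tr}\Gamma+\sum_{j=1}^NE\operatorname{Var}\big(\langle U,\phi_j\rangle\mid Z',\theta,(\chi_i)_{i\ne j}\big). \tag{5.17}$$

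Fix $j$ and the signs. After the known bumps are subtracted, we observe $\zeta=Z+A\theta_j\chi_j\phi_j$. Let $P_0,P_1$ be its laws for $\chi_j=0,1$, and put $\Lambda=dP_1/dP_0$. Under $P_0$, this ratio is a conditional expectation of $\exp(A\theta_j\langle\xi,\phi_j\rangle-A^2/2)$. Hence $E_1\Lambda=E_0\Lambda^2\le e^{A^2}$.

The two possible values of $\langle U,\phi_j\rangle$ differ by

$$d=A\theta_j+\langle m(\zeta-A\theta_j\phi_j)-m(\zeta),\phi_j\rangle .$$

Under $P_1$, (5.14) gives $\theta_jd=A(1-\langle\Gamma\phi_j,\phi_j\rangle)+o_P(1)$. Thus $E_1|d|\ge A/2$ for large $N$. By stationarity this holds for all $j$. The Cauchy–Schwarz inequality now bounds the expected conditional variance from below:

$$\rho(1-\rho)E_1\frac{d^2}{1-\rho+\rho\Lambda}\ge\frac{\rho(1-\rho)(E_1|d|)^2}{1+\rho e^{A^2}}\ge\frac{\rho A^2}{16}.$$

Therefore

$$R'\ge R_N+\rho A^2N/16-o(N). \tag{5.18}$$

For an upper bound we use two properties of the seminorm:

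$$\tfrac12\big(|X+B|_N^p+|X-B|_N^p\big)\le|X|_N^p+C|B|_N^p, \tag{5.19}$$

$$|B|_N\le CN^{-1/p}\big(\|B\|_p+\|B^{(\ell)}\|_p\big),\qquad\ell>s. \tag{5.20}$$

For $p=1$, (5.19) is the triangle inequality. For Sobolev balls it follows from $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$. For $1<p<2$ and $p\le q<\infty$, the space $L_q(L_p)$ has a modulus of smoothness of power type $p$ [Figiel (1976)]. This is equivalent to (5.19) for its norm. The inequality passes to subspaces and quotients, and hence to both versions of (3.1).

For Besov balls, (5.20) follows from $\omega(B,h)\le C\min(\|B\|_p,h^\ell\|B^{(\ell)}\|_p)$. For Sobolev balls it follows from the same bound and Marchaud's formula

$$D^sB=\text{const.}\int_0^\infty h^{-s-1}(1-T_h)^\ell B\,dh. \tag{5.21}$$

Since $B$ has a symmetric law, (5.19) and (5.20) imply

$$E\big[\,|X'|_N\mid X\big]\le L_N(1+C\rho A^p),$$

where $C$ does not depend on $A$. Changing one pair $(\theta_j,\chi_j)$ changes $|X'|_N$ by at most $CAN^{-1/p}$. The bounded differences inequality gives

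$$P\big(|X'|_N>L_N(1+2C\rho A^p)\big)\le\exp(-c_AN^{2/p-1}).$$

Lemma 5.2 and (3.4) now yield $R'\le R_N+C'\rho A^pN+o(N)$, with $C'$ independent of $A$. For large $A$ this contradicts (5.18).

*Preparation for $p>2$.* By stationarity, $E\Gamma$ is a Fourier multiplier $\gamma_N(\omega)$, $\omega\in2\pi\mathbb Z/N$. By (5.2), $0\le\gamma_N\le1$. The posterior variance of a Fourier coefficient is on average at most its second moment. The embedding into $B^s_{2,\infty}$ therefore gives

$$N^{-1}\sum_{|\omega|>\Omega}\gamma_N(\omega)\le C\Omega^{-2s}.$$

Regard $\gamma_N$ as a step function and pass to a weak-star limit $\gamma$ in $L_\infty(\mathbb R)$. Assume also that $L_N\to L_*$. Then, for test functions $u$,

$$\frac{R_N}N\to\frac1{2\pi}\int\gamma,\qquad E\langle\Gamma u,u\rangle\to\frac1{2\pi}\int\gamma|\hat u|^2. \tag{5.22}$$

By (5.2), the variables $\langle\Gamma u,u\rangle$ are uniformly integrable.

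*The case $p=\infty$.* Let $u$ be the $\ell$th derivative of a nonzero test function, where $\ell>s$. On the support of $u$, every $X\in\Theta_N$ is within a bounded distance of a polynomial of degree less than $\ell$. Hence $|\langle X,u\rangle|\le C$, and $\Psi(tu)\le2Ct$ for all $t>0$. Applying (3.6) with large $t$ shows that $\langle\Gamma u,u\rangle\to0$ in probability. Since $\hat u\ne0$ almost everywhere, (5.22) gives $\gamma=0$. Then $R_N=o(N)$, which contradicts (3.4).

*The case $2<p<\infty$.* Here $\mathscr F$ is a Sobolev ball. Let $\mu_p$ be the $L_p$-norm of a standard Gaussian variable. Put $S(\omega)=(|\omega_0/\omega|^s-1)_+$, where $\omega_0>0$ is determined by

$$\frac1{2\pi}\int|\omega|^{2s}S(\omega)\,d\omega=(L_*/\mu_p)^2 .$$

This is Pinsker's least favorable spectrum for the radius $L_*/\mu_p$. Its Bayes risk per unit length is

$$\mathscr P=\frac1{2\pi}\int\frac S{1+S}=\frac1{2\pi}\int\big(1-|\omega/\omega_0|^s\big)_+^2\,d\omega+\frac{L_*^2}{\mu_p^2\,\omega_0^{2s}} .$$

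We will prove the two contradictory inequalities

$$\lim R_N/N\le\mathscr P, \tag{5.23}$$

$$\lim R_N/N>\mathscr P. \tag{5.24}$$

Only the first uses the assumption (3.6).

**PROOF OF (5.23).** Let $\varrho$ be a test function that is a probability density. Define $v$ by $\hat v=(-i\omega)^s\hat\varrho$. By the adjoint of (5.21), $|v(x)|\le C(1+|x|)^{-1-s}$. Its periodizations $v_N$ therefore converge to $v$ in $L_2(\mathbb R)$. For a test function $u$, put $w=u-v$, $w_N=u-v_N$ and

$$U=\langle X,v_N\rangle,\quad\eta=\langle\xi,w_N\rangle,\quad M=E[U-\eta\mid Z],\quad V=\langle\Gamma u,u\rangle .$$

Since $U=\langle D^sX,\varrho\rangle$, stationarity and Jensen's inequality give $E|U|^p\le L_N^p$. The vector $(U,\eta,M,V)$ is tight. We pass to a limit in law and denote it by the same letters. It has two properties.

First, given $(M,V)$, the variable $U-\eta$ is normal with mean $M$ and variance $V$. Indeed, before the limit,

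$$U-\eta=\langle X,u\rangle-\langle Z,w_N\rangle .$$

So $U-\eta-M=\langle X-m,u\rangle$, and (5.16) applies.

Second, $\eta$ is normal with variance $\|w\|^2$ and is independent of $(U,V)$. To see this, let $w'$ be a test function of norm 1. By (5.15), $V$ changes by $o_P(1)$ if $Z$ is replaced by $Z-\langle\xi,w'\rangle w'$. After this replacement, $(U,V)$ is independent of $\langle\xi,w'\rangle$. Now approximate $w$ in $L_2$ by multiples of such functions $w'$.

Let $\mathbb I$ be the indicator of $\{V>\|w\|^2\}$. Computing $E[\mathbb I e^{it(U-\eta)}]$ by each of the two properties, we get

$$E[\mathbb I\,e^{itU}]=E\big[\mathbb I\,e^{itM-t^2(V-\|w\|^2)/2}\big].$$

On this event, the law of $U$ is thus a mixture of normal laws with variances $V-\|w\|^2$. A normal law with given variance has the smallest $p$th absolute moment when it is centered. Hence

$$L_*^p\ge E|U|^p\ge\mu_p^p\,E(V-\|w\|^2)_+^{p/2}\ge\mu_p^p\,(EV-\|w\|^2)_+^{p/2}.$$

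By (5.22) this means

$$\frac1{2\pi}\int\gamma|\hat u|^2\le\|u-v\|^2+(L_*/\mu_p)^2 .$$

Since $\gamma$ is bounded, the inequality extends to all real $u\in L_2(\mathbb R)$. Choose $\hat u=\hat v\max(1,|\omega_0/\omega|^s)$. Then

$$|\hat u|\ge\omega_0^s|\hat\varrho|,\qquad|\hat u-\hat v|\le(\omega_0^s-|\omega|^s)_+ .$$

We obtain $(2\pi)^{-1}\int\gamma|\hat\varrho|^2\le\mathscr P$. Letting $\varrho$ concentrate at 0 proves (5.23).

**PROOF OF (5.24).** We perturb Pinsker's Gaussian prior so that the $p$th moment falls to first order, while the Fisher information changes only to second order.

Choose an integer $Q>\omega_0/\pi$ and put $x_j=j/Q$ for $1\le j\le QN$. Define $\mathscr A:\mathbb R^{QN}\to L_2(\mathbb T_N)$ by

$$\mathscr A\zeta(x)=\frac1{N\sqrt Q}\sum_j\zeta_j\sum_{\omega\ne0}\sqrt{S(\omega)}\,e^{i\omega(x-x_j)},$$

where $\omega$ runs over $2\pi\mathbb Z/N$. By discrete orthogonality, $\mathscr A\mathscr A^*$ is the multiplier $S$ on nonzero frequencies. Write $D^s\mathscr A\zeta(x)=\sum_ja_N(x-x_j)\zeta_j$. Then

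$$\sum_ja_N(x-x_j)^2=N^{-1}\sum_{\omega\neq0}|\omega|^{2s}S(\omega)\to(L_*/\mu_p)^2 .$$

The functions $a_N$ are Riemann sums and converge locally uniformly to a nonzero continuous function. Hence $\max_j|a_N(x-x_j)|\ge c$ on a set of points $x$ of measure at least $cN$.

Let $\eta_j$ be independent standard Gaussian variables. Put

$$\zeta_j=\eta_j-\varepsilon\beta(\eta_j),\qquad\beta(y)=y(y^2-3/2)e^{-y^2/2}.$$

The function $\beta$ is odd, and $E\beta'(\eta_1)=E\eta_1\beta(\eta_1)=0$. For small $\varepsilon>0$, the map $y\mapsto y-\varepsilon\beta(y)$ is a diffeomorphism. At the image of $y$, the negative logarithmic derivative of the density of $\zeta_1$ is

$$y+\varepsilon\{y\beta'(y)-\beta''(y)\}+O\big(\varepsilon^2(1+|y|)\big).$$

Integration by parts gives the Fisher information

$$I_\varepsilon=1+2\varepsilon E\beta'(\eta_1)+O(\varepsilon^2)=1+O(\varepsilon^2). \tag{5.25}$$

Fix $x$ and write $a_j=a_N(x-x_j)$ and $G=\sum_ja_j\eta_j$. The variables $\beta(\eta_j)$ are bounded, centered and independent. So $\sum_ja_j\beta(\eta_j)$ is bounded in $L_p$. Taylor expansion gives, uniformly in $x$ and $N$,

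$$E\Big|\sum_ja_j\zeta_j\Big|^p=E|G|^p-\varepsilon p\sum_jE\big[|G|^{p-2}G\,a_j\beta(\eta_j)\big]+O(\varepsilon^2). \tag{5.26}$$

Every term of the last sum with $a_j\ne0$ is positive. By symmetry we may take $a_j>0$. The function $F(y)=E[|G|^{p-2}G\mid\eta_j=y]$ is odd. Its derivative is $(p-1)a_jE[|G|^{p-2}\mid\eta_j=y]$, which increases strictly for $y>0$. Therefore $F(y)/y$ increases strictly for $y>0$. With $y_0=\sqrt{3/2}$,

$$E\,F(\eta_j)\beta(\eta_j)=E\big[\{F(\eta_j)-\eta_jF(y_0)/y_0\}\beta(\eta_j)\big]>0,$$

because the two factors have the same sign.

The term depends continuously on $|a_j|$ and $\sum_ia_i^2$. It is therefore bounded away from zero when $|a_j|\ge c$. Averaging (5.26) over $x$, we find $c_1>0$ such that, for all small $\varepsilon$,

$$\limsup E|\mathscr A\zeta|_N\le L_*(1-c_1\varepsilon).$$

Put $\lambda=1+c_1\varepsilon$ and $X'=\lambda\mathscr A\zeta$. Then $\limsup E|X'|_N<L_*$. The operator $D^s\mathscr A$ is bounded from $\ell_2$ to both $L_2$ and $L_\infty$, uniformly in $N$. Hence $|X'|_N$ is a Lipschitz function of $(\eta_j)$ with constant $CN^{-1/p}$. Gaussian concentration gives

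$$P(|X'|_N>L_N)\le\exp(-cN^{2/p}).$$

By Lemma 5.2, the Bayes risk for $X'$ is at most $R_N+o(1)$.

On the other hand, by the matrix form of the Bayesian Cramér–Rao inequality [Van Trees (1968)], the expected posterior covariance of $\zeta$ is at least $(I_\varepsilon+\lambda^2\mathscr A^*\mathscr A)^{-1}$. Therefore

$$\lim\frac{R_N}N\ge\frac1{2\pi}\int\frac{\lambda^2S}{I_\varepsilon+\lambda^2S}.$$

By (5.25), $\lambda^2>I_\varepsilon$ for small $\varepsilon$. This shows (5.24) and completes the proof of Proposition 3.5. □

**PROOF OF THEOREMS 3.1 AND 3.2.** Suppose that no constant $c$ works. By (3.4), there is a sequence $\sigma\to0$ with rescaled families $\{\delta_\nu\}$ of the given type and of size $J_N$, such that

$$\log J_N=o(N),\qquad\sup_{X\in\Theta_N}\min_\nu E_X\|\delta_\nu-X\|^2\le R_N+o(N). \tag{5.27}$$

Let $\nu(X)$ be the first index attaining the minimum. We construct priors to which both propositions apply.

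Fejér means map $\Theta_N$ into itself. They converge to the identity uniformly on this set, because it is precompact in $L_2$. Risks of estimates with values in its closure are equicontinuous in $X$. Hence the minimax risk over the trigonometric polynomials in $\Theta_N$ tends to $R_N$ as their maximal degree increases. By the finite-dimensional minimax theorem, some prior on such a set has Bayes risk at least $R_N-1$. The Bayes risk is concave in the prior, so we may average over shifts and assume that the prior is stationary. Let $X_0$ have this law.

Let $M(t)$ be the Bayes risk for estimating $X_0$ from $\sqrt t\,X_0+\xi$. It is nonincreasing. Since $\sqrt t\,X_0\in\Theta_N$ for $t\le1$,

$$R_N-1\le M(t)\le R_N/t,\qquad0<t\le1. \tag{5.28}$$

We use two identities for bounded signals in finite-dimensional Gaussian noise [Guo, Shamai and Verdú (2005), Payaró and Palomar (2009)]. The mutual information between $X_0$ and $\sqrt t\,X_0+\xi$ has derivative $M(t)/2$, and

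$$-M'(t)=E\operatorname{tr}\big\{\operatorname{Cov}(X_0\mid\sqrt t\,X_0+\xi)^2\big\}.$$

Choose $\varepsilon_N\to0$ with $1+\log J_N=o(\varepsilon_NN)$. By (5.28) and the mean value theorem, there is $t_N\in[1-2\varepsilon_N,1-\varepsilon_N]$ with $-M'(t_N)\le CN$. The laws of $X=\sqrt{t_N}\,X_0$ then form a regular sequence of priors on $\Theta_N$. Their Bayes risks are $t_NM(t_N)=R_N-o(N)$.

Define $M_\nu(t)$ like $M(t)$, but with $\nu(X)$ revealed to the statistician. This function is also nonincreasing, and $M_\nu\le M$. Revealing $\nu$ lowers the mutual information by at most $\log J_N$. Therefore

$$(1-t_N)\{M(1)-M_\nu(t_N)\}\le\int_0^1\{M(t)-M_\nu(t)\}\,dt\le2\log J_N .$$

It follows that $m_\nu=E[X\mid Z,\nu(X)]$ has Bayes risk at least $R_N-o(N)$.

Both $m$ and $\delta_{\nu(X)}$ are functions of $(Z,\nu(X))$. By (5.27) and (5.28), both have Bayes risk at most $R_N+o(N)$. By orthogonality, each is at mean squared distance $o(N)$ from $m_\nu$. This proves (3.7).

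Proposition 3.4 now shows that the posteriors are locally Gaussian, which contradicts Proposition 3.5. □
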